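# The Particle Cost of Overcounting Corrections in Combinatorial Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combinatorial sequential Monte Carlo (CSMC) builds phylogenetic trees by successive merges, and reweights its particles because a tree can be reached through many merge orders. We ask how many particles this overcounting correction needs on $n$ taxa. We consider rooted trees with a uniform prior on topologies, uniform merge proposals, the natural forest extension, and multinomial resampling at every step. Without observations, the standard correction has threshold $(4/3)^{n+o(n)}$ for estimating the normalizing constant. With subexponentially many particles, its trees keep the cherry frequency of the uncorrected algorithm. If the correction is weighted by subtree size, any number of particles growing faster than $n\log n$ suffices, and no correction has asymptotic variance of smaller order. The separation persists for a fixed number of sites drawn from the model: the standard correction needs exponentially many particles, while the size-weighted one reaches any fixed accuracy with polynomially many.

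KEY WORDS: sequential Monte Carlo; backward kernel; phylogenetics; random forests; particle complexity.

## 1 Introduction

Sequential Monte Carlo (SMC) methods for phylogenetics start from isolated taxa and merge trees until one remains (Bouchard-Côté et al. 2012). For non-clock trees, the number of merge orders varies from one topology to another. The CSMC algorithm of Wang et al. (2015) removes the resulting bias with a backward kernel. The concrete kernel they propose, which we call the *uniform correction*, divides each weight by the number of nontrivial trees in the forest. CSMC now underlies particle Gibbs and variational methods (Wang and Wang 2021; Moretti et al. 2021), and a uniform backward rule is also used in generative flow networks for phylogenies (Zhou et al. 2024).

Wang et al. prove consistency for every admissible correction as the number of particles grows with the taxa fixed. This leaves open how large a population is needed before the correction takes effect. General upper bounds in terms of divergences, and lower bounds for constructed instances, are given by Golowich et al. (2026) and Zhu and Lu (2026). Dinh et al. (2018) bound the effective sample size of a different phylogenetic sampler, which adds one taxon at a time. We know of no earlier result on how the cost of a CSMC correction grows with the number of taxa.

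Our first contribution determines this cost in the model without observations, the example for which the correction was introduced. The uniform correction has exponential threshold $(4/3)^n$. With subexponentially many particles, it leaves the bias in the number of cherries unchanged to first order.

Our second contribution shows that a one-line change of the weights avoids this cost. Without observations, the *size-weighted correction* has asymptotic variance of order $n\log n$, which is optimal among corrections. With a fixed number of sites drawn from the model, it needs polynomially many particles where the uniform correction needs exponentially many.

The size-weighted kernel itself is known. It is the linear selection rule of Berestycki and Pitman (2007), whose Theorem 2 implies that it preserves uniform forests. By the hook length formula, it is also the kernel that Del Moral et al. (2006) show to be optimal in the absence of resampling, and an instance of the maximum entropy backward policy (Mohammadpour et al. 2024). What is new here are the particle bounds.

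## 2 Background and notation

### 2.1 Phylogenetic model

Trees are rooted and binary, with $n$ labelled leaves. The prior is uniform on topologies, with independent exponential branch lengths of rate $\lambda$. The data $\mathcal Y$ consist of $L\ge0$ independent sites, each evolving by an irreducible reversible Markov chain on a finite alphabet from a stationary root.

We regard the $L$ sites as one chain on a finite set $\Sigma$, with rate matrix $Q$ and stationary law $\varpi$. The parameters are known and, like $L$, do not vary with $n$. Constants $c,C>0$ may depend on them. When $L=0$, branch lengths play no role and we omit them.

Let $\mathcal S_r$ be the set of forests with $n-r$ trees, for $0\le r\le R=n-1$. Let $m(s)$ count the trees of $s$ with more than one leaf. A tree $a$ with leaf set $X_a$ has *mass* $\mu_a=|X_a|-\frac12$.

The *natural forest extension* $\pi(s)$ is the product of the likelihoods of the trees of $s$ and the prior densities of their branch lengths, scaled to equal one at rank 0. Its restriction to $\mathcal S_r$ is $\pi_r$, with total mass $Z_r$ and normalized version $\bar\pi_r$. Thus $\bar\pi_R$ is the posterior, and $Z_R$ is the marginal likelihood up to a known factor.

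### 2.2 The CSMC algorithm

At rank $r$, the algorithm resamples $K$ particles multinomially. The proposal $\nu^+$ merges a uniform pair of trees in each particle, drawing the two new branch lengths from the prior. A move from $s$ to $s'$ has weight

$$w(s,s')=\binom{n-r+1}{2}\,\nu^-_{s'}(s)\,\Lambda(s,s'),$$

where $\Lambda$ is the likelihood of the merged tree divided by those of its two parts. A *correction* $\nu^-_{s'}$ is a probability distribution on the forests obtained by deleting one root of $s'$. If the merged tree has $h$ leaves, the two corrections of interest are

$$\text{uniform: }\ \nu^-_{s'}(s)=\frac1{m(s')},\qquad\quad \text{size-weighted: }\ \nu^-_{s'}(s)=\frac{h-1}{r}.$$

Write $\hat\pi_r$ for the normalized weighted empirical measure of the particle histories, and $\hat Z_r$ for the product of the first $r$ mean weights. Put $W_r=\hat Z_r/Z_r$ and $W=W_R$. The *output tree* is a draw from $\hat\pi_R$.

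Let $P^q$ be the law of the history $(s_0,\dots,s_q)$ obtained by drawing $s_q\sim\bar\pi_q$ and applying $\nu^-$ repeatedly, and let $P=P^R$. For fixed data, the standard unbiasedness identity (Del Moral 2004) states that

$$\mathbb E[W_r\,\hat\pi_r f]=P^rf\qquad(f\ge0).\tag{1}$$

In particular, the law of the output tree is within total variation distance $\mathbb E|W-1|$ of the posterior. Given $K=K(n)$, we say that CSMC *succeeds* if $\mathbb E|W-1|\to0$ as $n\to\infty$, and *collapses* if $W\to0$ in probability.

## 3 Methodology

### 3.1 Finite setup

We begin with $L=0$, so that each $\bar\pi_r$ is uniform.

**Proposition 1.** *Let $L=0$ and use the uniform correction.*

*(a) We have $\mathbb E|W-1|\le 2n^2\sqrt{(4/3)^n/K}$.*

*(b) If $\limsup n^{-1}\log K<\log(4/3)$, then CSMC collapses.*

A *cherry* is a pair of sibling leaves. A uniform tree has $n/4+o(n)$ cherries in probability. A Yule tree, which is what the algorithm outputs if the correction is omitted, has $n/3+o(n)$ (McKenzie and Steel 2000).

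**Proposition 2.** *Let $L=0$ and use the uniform correction. For every $\varepsilon>0$ there is $\kappa>0$ such that, if $K\le e^{\kappa n}$, the output tree has between $(\frac13-\varepsilon)n$ and $(\frac13+\varepsilon)n$ cherries with probability tending to one.*

For small $\kappa$, the total variation distance between the output and the target therefore tends to one.

To compare corrections, let $\sigma_n^2=\lim_{K\to\infty}K\operatorname{Var}(W)$.

**Proposition 3.** *Let $L=0$.*

*(a) With the size-weighted correction, $\sigma_n^2\le Cn\log n$, and CSMC succeeds whenever $K/(n\log n)\to\infty$.*

*(b) For all large $n$, every correction has $\sigma_n^2\ge cn\log n$.*

The mechanism behind Proposition 1 is a mismatch between two laws on forests. At rank $n/3$, a uniform forest has about $n/6$ nontrivial trees. The uniform correction routes nearly all the target mass through forests with only $o(n)$ nontrivial trees, and these are exponentially rare.

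Propositions 1 and 3 are proved in Section 3.4, and Proposition 2 in Appendix B.

### 3.2 Two general bounds

The next two lemmas hold for any fixed data. For a terminal rank $q$, let $g_r$ be the density of $s_r$ under $P^q$ with respect to $\bar\pi_r$. Then

$$D_r=g_r(s_r)\,w(s_{r-1},s_r)\,Z_{r-1}/Z_r$$

is the density of $(s_{r-1},s_r)$ with respect to $\bar\pi_{r-1}\otimes\nu^+$. The first lemma is a form of the coverage bound of Golowich et al. (2026).

**Lemma 4.** *For $M>0$, $\ \mathbb E|W_q-1|\le q\sqrt{M/K}+2P^q(\max_rD_r>M)$.*

*Proof.* Let $f=\mathbf 1[\max_rD_r\le M]$, let $f_r=P^q(f\mid s_0,\dots,s_r)$, and put $\Phi_r=W_r\hat\pi_r(g_rf_r)$. Given the past, $\Phi_r/W_{r-1}$ is the average of $D_rf_r$ over $K$ independent draws from $\hat\pi_{r-1}\otimes\nu^+$. We have

$$\nu^+(D_rf_r)=g_{r-1}f_{r-1},\qquad \nu^+(D_r^2f_r^2)\le Mg_{r-1}.$$

Hence $\Phi$ is a martingale. By Cauchy–Schwarz and (1),

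$$\mathbb E|\Phi_r-\Phi_{r-1}|\le\mathbb E\Big[W_{r-1}\sqrt{M\hat\pi_{r-1}g_{r-1}/K}\Big]\le\sqrt{M/K}.$$

Finally, $\mathbb E|W_q-\Phi_q|=1-\Phi_0=1-P^qf$. □

**Lemma 5.** *Let $q<R$, $A\subset\mathcal S_q$ and $z,\varepsilon>0$. The probability that a particle in $A$ is resampled is at most $p_A=\Pr(\hat Z_q<z)+K\pi_q(A)/z$. Moreover,*

$$\Pr(W>\varepsilon)\le p_A+P(s_q\notin A)/\varepsilon.$$

*Proof.* Given rank $q$, such a particle is resampled with probability at most $K\hat\pi_q(A)$. By (1), $\mathbb E[\hat\pi_q(A);\hat Z_q\ge z]\le\pi_q(A)/z$. If none is resampled, then $W=W\hat\pi_R(s_q\notin A)$, and the right side has mean $P(s_q\notin A)$. □

### 3.3 Counting forests

Part (a) below is a case of the result of Berestycki and Pitman (2007). The other parts are elementary counts.

**Lemma 6.** *Let $L=0$.*

*(a) We have $Z_r=\dfrac{(n+r-1)!}{(n-r-1)!\,r!\,2^r}$. With the size-weighted correction, every $s_r$ is uniform under $P$. In forward time, a forest of $k$ trees merges $a$ and $b$ with probability*

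$$\frac{\mu_a+\mu_b}{(k-1)(n-k/2)}.$$

*(b) For $r\ge1$, the number of forests in $\mathcal S_r$ with $m$ nontrivial trees is*

$$N(r,m)=\binom n{r+m}\frac{(2r-1)!}{(m-1)!\,(r-m)!\,2^{r-1}}=Z_r\,\frac{\binom{n-r-1}{m-1}\binom{2r}{r-m}}{\binom{n+r-1}{r-1}}.$$

*(c) With the uniform correction, $P(m(s_r)>1+y)\le Cn^{3/2}e^{-y^2/(2r)}$ for $y>0$.*

*Proof.* (a) For $s\in\mathcal S_{r-1}$ and $k=n-r+1$,

$$\sum_{s'}\nu^-_{s'}(s)=\frac1r\sum_{a<b}(\mu_a+\mu_b)=\frac{(k-1)(n-k/2)}r.$$

This does not depend on $s$, so it equals $Z_r/Z_{r-1}$. All three claims follow.

(b) Choose the $r+m$ leaves of the nontrivial trees and delete the $m$ roots. What remains is a forest of $2m$ trees, counted by (a), together with one of its $(2m-1)!!$ perfect matchings.

(c) A forest with $j$ singletons and $m$ nontrivial trees has $j(j-1)/2$ merges that increase $m$, $jm$ that preserve it, and $m(m-1)/2$ that decrease it. Along any sequence $m_1,\dots,m_R$, the factors $j$ and $j-1$ multiply to $n!$.

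Each history has probability $Z_R^{-1}\prod_rm_r^{-1}$. After including this product, a step $m-1\to m$ contributes $1/(2m)$, a flat step contributes 1, and a step $m\to m-1$ contributes $m/2$. A sequence with $d$ downward steps therefore has probability $n!\,4^{-d}/(2Z_R)$.

A walk started at 1, with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$, gives the same sequence probability $4^{-d}2^{2-n}$. The ratio is $n!\,2^{n-3}/Z_R=O(n^{3/2})$. Apply Hoeffding's inequality to the walk. □

### 3.4 Analysis in the finite case

*Proof of Proposition 1.* Under the proposal, $m(s_r)$ is a Markov chain with steps in $\{-1,0,1\}$. It is stochastically monotone, because $\binom{k-m}2+\binom{m+1}2\le\binom k2$ for $0\le m<k$.

The density $g_r(s)$ is proportional to the expected product of the weights at ranks $r+1,\dots,q$ under the proposal started at $s$. The weights decrease in $m$, so by backward induction $g_r$ is a nonincreasing function of $m(s)$. Put $\rho_r=\bar\pi_r(m=1)$. Then

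$$g_r\le\frac{P^q(m(s_r)=1)}{\rho_r}\le\frac{\bar\pi_q(m\le1+q-r)}{\rho_r}\le\frac1{\rho_r}.\tag{2}$$

Lemma 6(a) also gives $D_r=g_r\,\dfrac{r(n-r+1)}{m(s_r)(n+r-1)}\le ng_r$.

(a) We have $\binom{2r}{r-1}\ge4^r/(4r)$ and $\binom{n+r}r(\frac34)^n(\frac14)^r\le1$. Lemma 6(b) therefore gives $1/\rho_r\le4n(4/3)^n$. Apply Lemma 4 with $q=R$ and $M=4n^2(4/3)^n$.

(b) By passing to subsequences, assume $n^{-1}\log K\to\kappa<\log(4/3)$. The case $\kappa=0$ is contained in Proposition 7(a) below, whose proof is independent of this one. So let $\kappa>0$.

By Stirling's formula, uniformly in $r$,

$$\rho_r=e^{-nI(r/n)+O(\log n)},\qquad I(x)=(1+x)\log(1+x)-x\log(4x).$$

On $[0,\frac13]$, the function $I$ increases strictly from 0 to $\log(4/3)$. Let $H$ denote binary entropy in nats. Lemma 6(b) gives, for $\varepsilon\le\frac12$,

$$\bar\pi_q(m\le1+\varepsilon n)\le\rho_q\sum_{i\le\varepsilon n}\binom ni\le\rho_q\,e^{nH(\varepsilon)}.\tag{3}$$

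Choose $x\in(0,\frac13)$ with $I(x)=\kappa$. Choose $0<\delta<\min(x,\frac13-x)$ with $H(2\delta)<\kappa$, and take $q=\lfloor(x+\delta)n\rfloor$.

We first show that the algorithm is still accurate at rank $q$. For $r\le(x-\delta)n$, (2) gives $g_r\le e^{nI(x-\delta)+O(\log n)}$. For $(x-\delta)n<r\le q$, (2) and (3) give $g_r\le e^{nH(2\delta)+O(\log n)}$. Both rates are below $\kappa$, so $W_q\to1$ in probability by Lemma 4.

Now choose $\varepsilon\in(0,\frac12)$ with $H(\varepsilon)<I(x+\delta)-\kappa$. Apply Lemma 5 with $A=\{m\le\varepsilon n\}$ and $z=Z_q/2$. By (3), $p_A\to0$. By Lemma 6(c), $P(s_q\notin A)\to0$. □

*Proof of Proposition 3.* Take $q=R$ and put

$$\mathcal V=\sum_r(\bar\pi_{r-1}\otimes\nu^+)(D_r^2)=\sum_rP(D_r).$$

The martingale in Lemma 4, with $f=1$, gives

$$K\operatorname{Var}(W)=\sum_r\mathbb E\big[W_{r-1}^2\operatorname{Var}_{\hat\pi_{r-1}\otimes\nu^+}(D_r)\big].$$

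The space is finite, so consistency and bounded convergence give $\sigma_n^2=\mathcal V-R$.

(a) By Lemma 6(a), $g_r=1$ and $D_r=k(\mu_a+\mu_b)/(2n-k)$, where $k=n-r+1$.

Let $\Omega_k=\sum_a\mu_a^2$ in the forest with $k$ trees. A merge increases it by $2\mu_a\mu_b+(\mu_a+\mu_b)+\frac14$. Under the merge probabilities of Lemma 6(a), the first two terms have conditional means at most $2\Omega_k/(k-1)$ and $4\Omega_k/n$. Therefore

$$(k-1)k\,P(\Omega_{k-1})\le(1+4/n)\,k(k+1)\,P(\Omega_k)+n^2/4.$$

Since $\Omega_n=n/4$, this yields $P(\Omega_k)\le Cn^3/k^2$. Hence $P(D_r)\le4kP(\Omega_k)/n^2\le Cn/k$, and $\mathcal V\le Cn\log n$.

Because $g_r=1$, the sequence $W_r$ is itself a martingale. Stop it at the first rank $\tau$ where it exceeds 2. By (1),

$$\mathbb E(W_{R\wedge\tau}-1)^2\le\frac2K\sum_r\mathbb E\big[W_{r-1}(\hat\pi_{r-1}\otimes\nu^+)(D_r^2)\big]=\frac{2\mathcal V}K.$$

So $\Pr(|W-1|>\varepsilon)\le2\mathcal V/(K\varepsilon^2)$ for $\varepsilon\le1$. Success follows from $\mathbb E|W-1|=2\mathbb E(1-W)^+$.

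(b) We use the extremal length argument from electrical network theory (Lyons and Peres 2016). Let $h_r$ be the number of leaves in the tree created at rank $r$. Under the proposal its mean is $2n/(n-r+1)$, whatever the current forest. By Cauchy–Schwarz,

$$\sum_rP\big(\sqrt{h_r}\big)=\sum_r(\bar\pi_{r-1}\otimes\nu^+)\big(D_r\sqrt{h_r}\big)\le\sqrt{2\mathcal Vn\log n}.$$

The sum $\sum_r\sqrt{h_r}$ depends only on the final tree, which is uniform for every correction. Counting plane trees with a marked subtree, the expected number of clades with $h\le n/2$ leaves is

$$(n-h+1)\,\frac{\mathrm{Cat}_{h-1}\mathrm{Cat}_{n-h}}{\mathrm{Cat}_{n-1}}\ge cnh^{-3/2},$$

where $\mathrm{Cat}_i$ is the $i$th Catalan number. Thus $\sum_rP(\sqrt{h_r})\ge cn\log n$, and $\mathcal V\ge cn\log n$ with a smaller constant. □

### 3.5 General setup

We now restore branch lengths and observations. Probabilities and expectations are over both the data and the algorithm.

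**Proposition 7.** *Fix $L\ge0$, and generate $\mathcal Y$ on a tree drawn from the prior.*

*(a) There is $c>0$ such that CSMC with the uniform correction collapses whenever $K\le e^{cn}$.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that CSMC with the size-weighted correction satisfies $\mathbb E|W-1|\le\varepsilon$ whenever $K\ge n^{C_\varepsilon}$ and $n$ is large.*

Part (b) does not follow from the finite case. The natural forest extension treats the root sequences of a forest as independent, whereas in the true tree they are correlated. We show that, once the unobserved upper part of the tree is averaged out, this discrepancy costs only a polynomial factor, simultaneously at all ranks. The proof is in Appendix A.

### 3.6 Particle Markov chain Monte Carlo

With the evolutionary parameters held fixed, the particle Metropolis–Hastings sampler (Andrieu et al. 2010) has stationary acceptance rate $\mathbb E\min(W,W')$, where $W'$ comes from an independent run on the same data. Since $W$ has mean one given the data,

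$$1-\mathbb E|W-1|\ \le\ \mathbb E\min(W,W')\ \le\ \varepsilon+\Pr(W>\varepsilon)\qquad(\varepsilon>0).$$

The acceptance rate therefore tends to zero when CSMC collapses, and to one when it succeeds. In particular, for $L=0$ and the uniform correction, it has the same threshold $(4/3)^{n+o(n)}$.

## 4 Conclusion and discussion

Corrections that are equally consistent can differ exponentially in cost. A one-step criterion does not detect this. For $L=0$, the uniform correction minimizes the variance of each incremental weight under $\bar\pi_{r-1}\otimes\nu^+$, since it minimizes $\sum_s\nu^-_{s'}(s)^2$. The failure comes from repeated backward steps, which drift away from the intermediate targets. Replacing $1/m(s')$ by $(h-1)/r$ removes that drift and requires only subtree sizes.

The results have several limits. The constants in Proposition 7 depend on $L$, so it says nothing about alignments that lengthen with $n$. Between $e^{\kappa n}$ and $(4/3)^n$ particles, we prove collapse but not that the output tree has the wrong law. Proposition 3(b) concerns asymptotic variance rather than finite $K$. Adaptive resampling, informed proposals and added MCMC moves are not covered.

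## Appendix A: Proof of Proposition 7

Let $b$ be the sum of the two proposed branch lengths. By reversibility, $\Lambda$ is a weighted average of the ratios $e^{bQ}(\xi,\xi')/\varpi(\xi')$. Hence

$$\ell(b)\le\Lambda\le B:=1/\min\varpi,\tag{4}$$

where $\ell(b)\le1$ is the smallest ratio. Irreducibility gives $\ell(b)\ge c\min(b,1)^{|\Sigma|}$, so $\ell_0:=-\mathbb E\log\ell(b)$ is finite.

**Lemma 8.** *Use the uniform correction. There is $x_0>0$ with the following property. If $x\in(0,x_0]$ is fixed, $q=\lfloor xn\rfloor$ and $K\le e^q$, then $A=\{s\in\mathcal S_q:m(s)\le q/2\}$ satisfies $p_A\to0$ for a suitable $z$, uniformly in the data.*

*Proof.* For $r\le q\le n/2$, each weight is at least $n^2\ell(b)/(8r)$. Apply Jensen's inequality to each mean weight, and the law of large numbers to the $Kq$ independent values of $b$. With probability tending to one,

$$\hat Z_q\ge z:=e^{-(\ell_0+1)q}(n^2/8)^q/q!.$$

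Lemma 6(b) gives $N(q,m)\le2^qn^{q+m}/m!$. So by (4),

$$\pi_q(A)\le(2Bn)^q\sum_{m\le q/2}\frac{n^m}{m!}\le(2Bn)^q(2en/q)^{q/2}.$$

Using $q!\le q^q$, we obtain $\pi_q(A)/z\le(Cq/n)^{q/2}$. This is at most $e^{-2q}$ if $x_0$ is small. □

For the upper bound, draw a tree from the prior with a state $\xi_v\in\Sigma$ at every vertex, and dismantle it by the size-weighted rule. Given the leaf states, the resulting history has law $P$. We index its forests by their number of trees $k$, and write $v_k$ for the root deleted from the $k$th forest.

With branch lengths integrated out, states pass along edges by the reversible matrix $G=\int_0^\infty e^{bQ}\lambda e^{-\lambda b}\,db$. Take an orthonormal eigenbasis of $G$ in $L^2(\varpi)$ that contains the constant function. The other eigenvalues lie in $(0,1)$.

In the next two lemmas, $\psi$ is one nonconstant basis function and $\gamma$ is its eigenvalue. Put $y_k=\psi(\xi_{v_k})$ and $U_k=y_1+\dots+y_k$.

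**Lemma 9.** *We have $\mathbb E\max_{j\le k}U_j^2\le Ck$.*

*Proof.* Let $\Delta(v)=\sum_u\gamma^{d(v,u)}$, where $d$ is graph distance and $u$ ranges over $v$ and its descendants. We first bound $\Delta$ at the root of a uniform tree.

Let $f_h$ be its largest $L^2$ norm over tree sizes at most $h$. We have $\Delta=1+\gamma(\Delta'+\Delta'')$, where the two subtrees are uniform given their leaf sets. In a tree with $h'$ leaves, the smaller subtree has $j$ leaves with probability at most $2\,\mathrm{Cat}_{j-1}\mathrm{Cat}_{h'-j-1}/\mathrm{Cat}_{h'-1}\le Cj^{-3/2}$. Splitting according to whether $j\le h_0$ gives

$$f_h\le1+2h_0+\gamma(1+Ch_0^{-1/4})f_h.$$

Taking $h_0$ large shows that $f_h$ is bounded. By Lemma 6(a), the subtree at $v_i$ is uniform given its leaf set. Hence $\mathbb E\Delta(v_i)^2\le C$.

Now condition on the topology and the deletion order. Put $\epsilon_v=\psi(\xi_v)-\gamma\psi(\xi_{\mathrm{parent}(v)})$, with $\epsilon_{v_1}=y_1$ at the root. The variables $\epsilon_{v_1},\epsilon_{v_2},\dots$ are bounded martingale differences, and

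$$U_j=\sum_ua_j(u)\epsilon_u,\qquad a_j(u)=\sum_{i\le j:\ v_i\text{ at or below }u}\gamma^{d(u,v_i)}.$$

The coefficients are nonnegative and nondecreasing in $j$. With $F_j=\sum_ua_j(u)^2$, Azuma's inequality gives the conditional bound

$$\mathbb E(U_j-U_i)^4\le C\Big(\sum_u(a_j(u)-a_i(u))^2\Big)^2\le C(F_j-F_i)^2\qquad(i<j).$$

By Móricz (1976, Theorem 1), such increment bounds with $F$ nondecreasing and $U_0=F_0=0$ imply $\mathbb E\max_{j\le k}U_j^4\le C'F_k^2$. Take square roots, remove the conditioning, and use $F_k\le\sum_{i\le k}\Delta(v_i)^2$. □

**Lemma 10.** *With sums over the roots of the forest with $k$ trees, put*

$$V_k=\sum_a\psi(\xi_a),\qquad T_k=\frac{V_k\sum_a\mu_a\psi(\xi_a)}{(k-1)(n-k/2)}.$$

*Then $\mathbb E\max_{t\le n}\big|\sum_{k=2}^tT_k\big|\le C\log n$.*

*Proof.* Let $\mathcal G_k$ be generated by the full topology, the state of its root, the vertices $v_1,\dots,v_{k-1}$, and the states of their children. Let $e_k$ be the sum of $\psi$ over the two children of $v_k$, minus $2\gamma y_k$. It is bounded, and has mean zero given $\mathcal G_k$ and $v_k$.

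With $E_k=y_1+e_1+\dots+e_k$, we have $V_k=(2\gamma-1)U_{k-1}+E_{k-1}$. Define

$$J_k=(\gamma-\tfrac12)U_k^2+U_kE_k.$$

Lemma 9 and Doob's inequality give

$$\mathbb EV_k^2\le Ck,\qquad\mathbb E\max_{j\le k}|J_j|\le Ck.\tag{5}$$

Put $\bar y_k=\mathbb E[y_k\mid\mathcal G_k]$. The size-weighted rule gives $\sum_a\mu_a\psi(\xi_a)=(n-k)\bar y_k+V_k/2$. Therefore

$$T_k=\beta_kV_k\bar y_k+\frac{V_k^2}{(k-1)(2n-k)},\qquad\beta_k=\frac{n-k}{(k-1)(n-k/2)},$$

where the first term is absent for $k=n$. By (5), the second terms have total expectation $O(1)$. Note that $0\le\beta_k\le2/k$ and $|\beta_k-\beta_{k+1}|\le C/k^2$.

Expanding $J_k-J_{k-1}$ gives the identity

$$V_k\bar y_k=(J_k-J_{k-1})-(\gamma-\tfrac12)y_k^2-\big[U_ke_k+V_k(y_k-\bar y_k)\big].$$

Multiply by $\beta_k$ and sum over $2\le k\le t$. The middle terms contribute $O(\log n)$.

The bracketed terms are martingale differences with second moments at most $Ck$. By Doob's inequality, their weighted partial sums have expected maximum $O(\sqrt{\log n})$.

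The first terms sum by parts to

$$\beta_tJ_t-\beta_2J_1+\sum_{2\le k<t}(\beta_k-\beta_{k+1})J_k.$$

By (5), the last sum is bounded absolutely by a variable of mean $O(\log n)$. Also by (5), the maximum of $\beta_t|J_t|$ over each dyadic range of $t$ has mean $O(1)$. There are $O(\log n)$ such ranges. □

*Proof of Proposition 7.* (a) Apply Lemmas 5 and 8 with $x=x_0$. The posterior averaged over $\mathcal Y$ is the prior, and the correction does not depend on $\mathcal Y$. So the average of $P(m(s_q)>q/2)$ equals its value for $L=0$, which tends to zero by Lemma 6(c).

(b) Let $\Gamma_k$ be the law of a uniform forest of $k$ trees, with prior branch lengths and with states generated from *independent* stationary roots. Under $\Gamma_k$, the conditional law of the forest given its leaf states is $\bar\pi_{n-k}$.

Apply one size-weighted deletion to $\Gamma_{k-1}$. By Lemma 6(a), the result has density

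$$\omega_k=\frac{\sum_{a<b}(\mu_a+\mu_b)\chi(\xi_a,\xi_b)}{(k-1)(n-k/2)}$$

with respect to $\Gamma_k$. Here $\chi>0$ is the density of the states of two siblings:

$$\chi(\xi,\xi')=\sum_\eta\frac{\varpi(\eta)G(\eta,\xi)G(\eta,\xi')}{\varpi(\xi)\varpi(\xi')}=1+\sum_\psi\gamma_\psi^2\,\psi(\xi)\psi(\xi'),$$

where the last sum is over the nonconstant basis functions. Adding the nonnegative diagonal terms shows that

$$\log\omega_k\le\omega_k-1\le\sum_\psi\gamma_\psi^2\,T_k(\psi).$$

By Lemma 10 and Markov's inequality, with probability at least $1-\varepsilon/4$,

$$\omega_2\cdots\omega_k\le n^{C/\varepsilon}\quad\text{for all }k.\tag{6}$$

Next we compare $g_{n-k}$ with this product. The joint law of a $\Gamma_{k-1}$ forest $\sigma'$ and its successor $\sigma$ can be written as $\omega_k(\sigma)\Gamma_k(d\sigma)\mathsf F_k(\sigma,d\sigma')$, with $\mathsf F_k$ a Markov kernel. The full tree has law $\Gamma_1$. By induction, the first $k$ forests have density $\omega_2\cdots\omega_k$ with respect to $\Gamma_k\otimes\mathsf F_k\otimes\cdots\otimes\mathsf F_2$. Hence

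$$\mathbb E\Big[\frac{g_{n-k}}{\omega_2\cdots\omega_k}\Big]=\Gamma_k(g_{n-k})=1,$$

where the last equality follows by conditioning on the leaf states. With probability at least $1-1/n$, we therefore have $g_{n-k}\le n^2\omega_2\cdots\omega_k$ for all $k$.

Finally, (4) gives $w\le Bn^2$ and $Z_r/Z_{r-1}=(\bar\pi_{r-1}\otimes\nu^+)(w)\ge c/n$. So $D_r\le Cn^3g_r$. Together with (6), this gives $\max_rD_r\le M:=Cn^{5+C/\varepsilon}$ outside an event of probability $\varepsilon/4+1/n$. Applying Lemma 4 given $\mathcal Y$ and averaging,

$$\mathbb E|W-1|\le n\sqrt{M/K}+\varepsilon/2+2/n.\qquad\square$$

## Appendix B: Proof of Proposition 2

The uniform correction changes slowly along a lineage, and we show that resampling can then barely steer the lineage. A related phenomenon in population genetics is that the speed of adaptation grows at most logarithmically with population size (Kelly 2013).

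**Lemma 11.** *For every $\zeta\in(0,1)$ there is $u\in(0,1)$ such that, for all $K$ and $p$, if $N\sim\mathrm{Bin}(K,p)$ and $Y=(Kp/N)\mathbf 1[N>0]$, then $\mathbb EY^u\le e^{u\zeta}$.*

*Proof.* For $N\ge1$ we have $\frac1N\le\frac2{N+1}$ and $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. These give $\mathbb EY\le\min\{2,\,1+3/(Kp)\}$.

If $Kp\ge3/\zeta$, then $\mathbb EY\le1+\zeta$. If $Kp<3/\zeta$ and $1-p\le\zeta^3/36$, then $K\le6/\zeta$ and $\mathbb EY\le1+K^2(1-p)\le1+\zeta$. Jensen's inequality settles both cases.

In the remaining case, $\Pr(N=0)\ge c(\zeta)>0$. Hölder's inequality gives $\mathbb EY^u\le2^u(1-c(\zeta))^{1-u}$, which is at most one for small $u$. □

Along a history, let $k_i=n-i$ and let $j_i$ be the number of singletons. Under the proposal, both

$$j_{i+1}-j_i+\frac{2j_i}{k_i}\qquad\text{and}\qquad\mathbf 1[j_{i+1}=j_i-2]-\frac{j_i(j_i-1)}{k_i(k_i-1)}$$

are martingale differences. The indicator records the creation of a cherry.

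Call a segment of $\tau$ steps *$\eta$-atypical* if either sum over it exceeds $\eta\tau$ in absolute value. By the Azuma–Hoeffding inequality, this has proposal probability at most $4e^{-\eta^2\tau/2}$.

**Lemma 12.** *Let $L=0$, use the uniform correction, and fix $\alpha,\eta\in(0,1)$. There is $c>0$ such that the following holds for all small $\delta>0$, with $\tau=\lfloor\delta n\rfloor$. Given the system up to rank $t\le R-\tau$, a particle with $m\ge\alpha n$ has a descendant at rank $t+\tau$ with an $\eta$-atypical segment with probability at most $5Ke^{-c\tau}$.*

*Proof.* Put $\zeta=\eta^2/12$, and take $\delta<\alpha$ with $(\alpha+\delta)/(\alpha-\delta)\le e^\zeta$. At each rank of the segment, the weights of the particle's descendants are then within a factor $e^\zeta$ of one another.

Let $N_i$ be the number of descendants at rank $i$, and $p_i$ their total normalized weight. Then $N_t=1$ and, given the past, $N_{i+1}\sim\mathrm{Bin}(K,p_i)$. Put

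$$\Pi=\prod_{i=t}^{t+\tau-1}\frac{Kp_i}{N_{i+1}},$$

with $\Pi=0$ on extinction. Lemma 11 and Markov's inequality give $\Pr(\Pi>e^{2\zeta\tau})\le e^{-u\zeta\tau}$.

For a descendant at rank $t+\tau$, let $w_i$ be the weight of its ancestor at rank $i$, and let $\bar w_i$ be the mean weight at that rank. If $\Pi\le e^{2\zeta\tau}$, then

$$\prod_{i=t}^{t+\tau-1}\frac{w_i}{\bar w_i}\le e^{\zeta\tau}\prod_i\frac{Kp_i}{N_i}=e^{\zeta\tau}N_{t+\tau}\Pi\le Ke^{3\zeta\tau}.$$

On the other hand, a particle of weight $w_i$ has $w_i/\bar w_i$ children on average, each moving by the proposal. So the sum of $\prod_i\bar w_i/w_i$ over atypical descendants has expectation equal to the proposal probability of an atypical segment. By Markov's inequality, the required probability is at most

$$e^{-u\zeta\tau}+4Ke^{(3\zeta-\eta^2/2)\tau}=e^{-u\zeta\tau}+4Ke^{-\eta^2\tau/4}.\qquad\square$$

*Proof of Proposition 2.* Fix a small $x\le x_0$, and put $q=\lfloor xn\rfloor$ and $\alpha=x^2/4$. Choose $\eta$, and then $\delta$ as in Lemma 12, so that $e^{2/x}(\eta+2\delta)\le x^2/8$.

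Apply Lemma 8, and Lemma 12 with a union bound over at most $nK$ particles. For small $\kappa$, with probability tending to one, the output history has $m(s_q)>q/2$, and each of its $\tau$-step segments that starts with $m\ge\alpha n$ is typical. We work on this event.

Consider the ranks $t_i=q+i\tau$ with $n-t_i\ge xn$. We claim that $m(s_{t_i})\ge\alpha n$ at each of them. This holds at $t_0$. Suppose it holds at $t_0,\dots,t_{i-1}$. Then for $q\le r\le t_i$,

$$\Big|j_r-j_q+\sum_{l=q}^{r-1}\frac{2j_l}{k_l}\Big|\le\eta n+2\tau.$$

The recursion without error has solution $\bar j_r=j_q\,k_r(k_r-1)/(k_q(k_q-1))$. Since $k_l\ge xn$, Gronwall's inequality gives

$$|j_r-\bar j_r|\le e^{2/x}(\eta n+2\tau)\le x^2n/8.$$

Consequently, for large $n$,

$$m(s_r)=k_r-j_r\ge k_r\,m(s_q)/k_q-x^2n/8\ge\alpha n,$$

which proves the claim.

Since $j_q\ge n-2q$, we obtain $j_r/k_r=1-r/n+O(x)$ throughout these segments, with an absolute constant. The segments cover all but $O(xn)$ steps, and each is typical. The number of cherries is therefore

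$$\sum_r(1-r/n)^2+O(xn)=n/3+O(xn).$$

Choose $x$ small in terms of $\varepsilon$. □
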